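\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[ruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sp@n}{}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}
\title{Verifying and Finding the Nucleolus in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The nucleolus is a standard rule for sharing the payoff of a cooperative game, and the Kohlberg criterion is the standard way to recognize it. For games with $n$ players, Nguyen reduced the criterion to at most $n-1$ balancedness tests. Each test still needs a search through the $2^n$ coalitions and a linear program that may be of similar size. We show that all the tests together can be carried out deterministically in time $O(2^n)$, which is linear in the length of the input. We also give a randomized algorithm that always finds the nucleolus and has expected running time $O(2^n)$. Both results hold for arbitrary real coalition values, and both are optimal up to a constant factor.
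\end{abstract}

\section{Introduction}
When several parties gain from working together, they have to agree on how to split the gain. Cooperative game theory offers a number of rules for this. The nucleolus, due to Schmeidler~\cite{Sch}, makes the strongest objection of any group as weak as possible, then the second strongest, and so on. This paper determines how much work is needed to recognize it and to find it.

A game consists of a set of players $N=\{1,\dots,n\}$ and a value $v(S)\in\R$ for each \emph{coalition} $S\subseteq N$, with $v(\emptyset)=0$. We write $e(S)$ for the incidence vector of $S$, and $x(S)=\sum_{i\in S}x_i$. An \emph{imputation} is a vector $x$ with $x(N)=v(N)$ and $x_i\ge v(\{i\})$ for all $i$. We assume that one exists. The \emph{excess} of $S$ at $x$ is $d(S,x)=v(S)-x(S)$. The \emph{nucleolus} $\nu$ is the imputation whose list of excesses, arranged from largest to smallest, is lexicographically least. The game is given by its table of $2^n$ values.

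The nucleolus is usually found by a sequence of linear programs (LPs), following Maschler, Peleg and Shapley~\cite{MPS}. It is known that $n-1$ programs suffice~\cite{PRA,BFN}. Solving each by the methods of Clarkson~\cite{Cla} and Matou\v{s}ek, Sharir and Welzl~\cite{MSW} takes an expected $O(n^32^n)$ arithmetic operations in total. Much recent work concerns classes of games with special structure, for which the table need not be read~\cite{Pas,KT,MSS,LXF}.

For verification, Kohlberg~\cite{Koh} characterized the nucleolus by the balancedness of a possibly exponential number of collections of coalitions. The main theorem of Nguyen~\cite{Ngu} says that at most $n-1$ of them need to be tested, and Benedek, Fliege and Nguyen~\cite{BFN} developed this approach further. These two papers are the closest to ours. Every iteration of their method searches the coalitions outside a proper subspace, which are at least half of all coalitions. Thus $n-1$ iterations cost $\Omega(n2^n)$ before any LP is solved. To our knowledge, every earlier bound for verifying or finding the nucleolus of a general game exceeds $2^n$ by at least a factor of order $n$.

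We remove this overhead completely. Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:verify} we verify the nucleolus deterministically in time $O(2^n)$ (Theorem~\ref{thm:verify}). Up to a constant, the whole verification, LPs included, costs as much as one search in the algorithm of~\cite{Ngu}.
\item In Section~\ref{sec:find} we show that no candidate solution is needed: the nucleolus can be found without error in expected time $O(2^n)$ (Theorem~\ref{thm:find}).
\end{itemize}
Both bounds match the elementary lower bound in Example~\ref{ex:lower}. The results are asymptotic, and we make no claim about speed on small games.

\paragraph{Model of computation.}
We use a random access machine with words of $\Theta(n)$ bits, which is logarithmic in the input length. Payoffs are kept in separate real registers. These can be added, subtracted and compared at unit cost, and multiplied by a rational number at a cost equal to its encoding length. They cannot be rounded or converted to words. A randomized algorithm may draw a uniform integer from a range of word size. Logarithms are binary. In running time estimates we assume that $n$ is large.

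\section{The Kohlberg criterion for a collection of coalitions}
For an imputation $x$, let $T_0=T_0(x)$ consist of the singletons $\{i\}$ with $x_i=v(\{i\})$. We use the dual form of balancedness from~\cite{Koh}.

\begin{definition}
A collection $Q\subseteq 2^N$ is \emph{$T_0$-balanced} if every $y\in\R^n$ with $y(N)=0$ and $y(S)\ge0$ for all $S\in T_0\cup Q$ satisfies $y(S)=0$ for all $S\in Q$.
\end{definition}

Let $\lin{Q}$ be the linear span of $e(N)$ and the vectors $e(S)$, $S\in Q$. We identify a coalition with its incidence vector when speaking of subspaces. For $W\subseteq2^N$ and $t\in\R$, put $W_t(x)=\{S\in W: d(S,x)\ge t\}$.

\begin{definition}
An imputation $x$ \emph{passes} on $W$ if $W_t(x)$ is $T_0(x)$-balanced for every $t$. The collection $W$ \emph{covers} $S$ at $x$ if $e(S)\in\lin{W_t(x)}$ for $t=d(S,x)$.
\end{definition}

The next theorem is Kohlberg's when $W=2^N$. Its extension to other collections is also known, and Appendix~A contains a proof.

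\begin{theorem}[\cite{Koh,MPT,RP}]\label{thm:kohlberg}
Let $W$ contain all singletons. There is a unique imputation $\nu(W)$ that lexicographically minimizes the sorted excesses of the members of $W$. An imputation passes on $W$ if and only if it equals $\nu(W)$.
\end{theorem}

Covered coalitions can be ignored. This is the observation behind~\cite{Ngu}.

\begin{lemma}\label{lem:cover}
Suppose that $W$ covers every member of $W'$ at $x$.
\begin{itemize}
\item[(a)] Every coalition covered by $W'$ at $x$ is covered by $W$ at $x$.
\item[(b)] If $x$ passes on $W$, then it passes on $W\cup W'$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\lin{W'_t(x)}\subseteq\lin{W_t(x)}$ for all $t$, which gives (a). For (b), let $y(N)=0$ and let $y$ be nonnegative on $T_0\cup W_t(x)\cup W'_t(x)$. Then $y$ vanishes on $W_t(x)$, hence on $\lin{W_t(x)}$, and hence on $W'_t(x)$. \qed
\end{proof}

Reijnierse and Potters~\cite{RP} showed that $2(n-1)$ coalitions determine the nucleolus. We need their result in the following form.

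\begin{lemma}\label{lem:det}
There is a collection $\D$ with $|\D|\le2(n-1)$ such that $\nu$ passes on $\D$ and $\D$ covers every coalition at $\nu$.
\end{lemma}
\begin{proof}
Start from $\D=\emptyset$ and repeat the following step while $L=\lin{\D}\ne\R^n$. Let $t$ be the largest excess at $\nu$ of a coalition outside $L$, and let $P$ be the set of coalitions outside $L$ that attain it. The coalitions of excess at least $t$ form a $T_0$-balanced collection, and those not in $P$ lie in $L$. By Farkas' lemma there are $\lambda\ge0$, $\lambda\neq0$, and $\gamma\ge0$ with
\begin{equation}\label{eq:dep}
\sum_{S\in P}\lambda_Se(S)+\sum_{S\in T_0}\gamma_Se(S)\in L .
\end{equation}
Choose them so that the support $P'$ of $\lambda$ is minimal, and add $P'$ to $\D$.

The rank of $P'$ modulo $L$ is at least $1$. It is also at least $|P'|-1$. Otherwise $P'$ would have a linear dependence modulo $L$ that is not proportional to $\lambda$, and adding a suitable multiple of it to $\lambda$ would shrink the support. So $|P'|$ is at most twice the increase in $\dim L$, and $|\D|\le 2(n-1)$ at the end.

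Each step keeps $\D$ $T_0$-balanced, because a vector that vanishes on $L$ and is nonnegative on $T_0\cup P'$ vanishes on $P'$ by~\eqref{eq:dep}. The values $t$ never increase, so every set $\D_t(\nu)$ of the final collection occurred during the construction. Hence $\nu$ passes on $\D$. Finally, a coalition $S\ne\emptyset,N$ enters $L$ in a step with $t\ge d(S,\nu)$, so it is covered. \qed
\end{proof}

\begin{example}\label{ex:lower}
Let $v(N)=n$ and $v(S)=0$ otherwise. By symmetry the nucleolus is $x=(1,\dots,1)$, and $T_0=\emptyset$. Raise a single value $v(S)$, with $2\le|S|\le n-1$, to $n+1$. Then $S$ alone has the largest excess at $x$. Since $\{S\}$ is not balanced, $x$ is no longer the nucleolus. An algorithm that verifies or finds the nucleolus without error must therefore read at least $2^n-n-2$ values of the original game.
\end{example}

We will also use the standard fact that $m$ hyperplanes divide $\R^b$ into at most $(2m+1)^b$ relatively open faces.

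\section{Verifying the nucleolus in linear time}\label{sec:verify}
Two costs have to be reduced: forming the collections to be tested, and testing them.

\subsection{Replacing the repeated searches by one merging procedure}
A subcube of dimension $j$ has only $j+1$ affinely independent points. We use this to discard most coalitions by linear algebra in very low dimension.

\begin{lemma}\label{lem:merge}
Given $x$, one can compute in time $O(2^n)$ all excesses and a collection $W$, $|W|\le n+1$, that covers every coalition at $x$.
\end{lemma}
\begin{proof}
The table of $x(S)$ needs one addition per entry, and it gives the excesses. For $j=0,\dots,n$ and $A\subseteq\{j+1,\dots,n\}$, consider the subcube $\{A\cup U:U\subseteq\{1,\dots,j\}\}$. We select at most $j+1$ of its members so that every member $S$ is an affine combination of selected members of excess at least $d(S,x)$.

For $j=0$, select $A$. For $j\ge1$, sort the at most $2j$ coalitions selected in the two halves of the subcube by decreasing excess. Keep each one that is not in the affine hull of its predecessors. This preserves the required property. Only the first $j$ coordinates are involved, so the step costs $\poly(j)$. The total cost is $\sum_j2^{n-j}\poly(j)=O(2^n)$, and $W$ is the selection for $j=n$. \qed
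\end{proof}

\subsection{Checking balancedness in linear time}
We use two standard consequences of the ellipsoid method~\cite[Sections 3.2, 6.4 and 6.5]{GLS}.
\begin{itemize}
\item[(E1)] Consider $m$ rational linear inequalities in $n$ variables, each of encoding length $\poly(n)$. In time $m\poly(n)$ one can find either a solution or a Farkas certificate of infeasibility of length $\poly(n)$.
\item[(E2)] Let $Z\subseteq[-2^\ell,2^\ell]^b$, with $\ell\ge b$, be a polytope that is empty or contains a cube of side $2^{-\ell}$. One can decide which is the case with $O(b^2\ell)$ calls to a separation oracle. The query points have length $\poly(\ell)$, and the remaining work is polynomial in $\ell$ and in the length of the answers.
\end{itemize}
The plan is to apply (E2) to only about $\log^2n$ coordinates. The number of calls is then only slightly more than $n$, and table lookups in the manner of~\cite{ADKF} save more than this factor in each call.

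\begin{theorem}\label{thm:bal}
Suppose we are given $T_0$, a list $F$ of distinct coalitions, and $F'\subseteq F$ with $|F'|\le n+1$ and $\lin{F'}=\lin{F}$. Let $r=\dim\lin{F}$. Whether $F$ is $T_0$-balanced can be decided deterministically in time $O(2^r)+2^{n/2}\poly(n)$.
\end{theorem}
\begin{proof}
Put $g=\sum_{S\in F'}e(S)$. A vector that vanishes on $N$ and on $F'$ vanishes on $F$. Hence $F$ fails to be $T_0$-balanced exactly when the system
\begin{equation}\label{eq:sys}
y(N)=0,\qquad g^Ty\ge1,\qquad y(S)\ge0\quad(S\in T_0\cup F)
\end{equation}
is feasible.

Let $X$ be an $r\times n$ zero-one matrix whose rows form a basis of $\lin{F'}$. Choose a set $I$ of $r$ columns with $X_I$ invertible, and put $G=X_I^{-1}X$, with rows indexed by $I$. Then
\begin{equation}\label{eq:G}
y(S)=(Gy)(S\cap I)\qquad(S\in F,\ y\in\R^n).
\end{equation}
In particular $S\mapsto S\cap I$ is injective on $F$, so $|F|\le2^r$. By Cramer's rule, the entries of $G$ have absolute value at most $n!$. If $r\le n/2$, we solve~\eqref{eq:sys} by (E1). From now on let $r>n/2$.

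\smallskip\noindent\emph{Step 1: projecting onto few coordinates.}
Let $\Delta=(n+1)^{2n+2}$ and
\[
Q=\{y:\ \|y\|_\infty\le\Delta,\ y(N)=0,\ g^Ty\ge1,\ y(S)\ge0\ (S\in T_0)\}.
\]
If~\eqref{eq:sys} is feasible, it has a solution in $Q$ by Cramer's rule. Conversely, it is feasible if some $y\in Q$ has $y(S)\ge-1/\Delta$ for all $S\in F$. To see this, relax the constraints for $F$ in~\eqref{eq:sys} to $y(S)\ge-\tau$ and minimize $\tau\ge0$. The optimal value is a rational number whose denominator is a subdeterminant of the constraint matrix, and so is less than $\Delta$. If it is at most $1/\Delta$, it is zero.

Fix $B\subseteq I$ of size $b=\lceil\log^2n\rceil$, and put $\theta=1/((b+1)\Delta)$. Let $Z$ be the polytope of all $z\in\R^B$ for which some $y\in Q$ satisfies
\begin{align}
|(Gy)_i-z_i|&\le\theta &&(i\in B),\label{eq:near}\\
(Gy)(S\cap(I\setminus B))+z(S\cap B)&\ge-\theta &&(S\in F).\label{eq:relax}
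\end{align}
Such a $y$ has $y(S)\ge-(b+1)\theta=-1/\Delta$ on $F$ by~\eqref{eq:G}. Hence $Z$ is empty if~\eqref{eq:sys} is infeasible. If $y\in Q$ solves~\eqref{eq:sys}, then $Z$ contains every $z$ with $\|z-(Gy)_B\|_\infty\le\theta/b$. All $z\in Z$ satisfy $\|z\|_\infty\le n\,n!\,\Delta+1$. So (E2) applies with $\ell=O(n\log n)$ and makes $O(n\log^5n)$ calls.

\smallskip\noindent\emph{Step 2: separation.}
Given $z$, group the members of $F$ by their intersection with $I\setminus B$. In each group choose a \emph{leader} that minimizes $z(S\cap B)$. For this $z$, the inequalities~\eqref{eq:relax} of the leaders imply all the others. Apply (E1) to the system in $y$ formed by $Q$, \eqref{eq:near} and the at most $2^{r-b}$ leader inequalities.

If the system is feasible, then $z\in Z$. Otherwise the Farkas certificate eliminates $y$ and yields a linear inequality that is valid on $Z$ and violated by $z$. (If its normal is zero, then $Z$ is empty.) Over all calls this takes time $2^{r-b}\poly(n)=o(2^r)$, apart from finding the leaders.

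\smallskip\noindent\emph{Step 3: finding the leaders.}
Choose disjoint sets $B_1,B_2\subseteq B$ of sizes
\[
b_1=\lceil(\log\log n)^2\rceil,\qquad b_2=\Bigl\lfloor\log\frac{n}{10(b_1+1)}\Bigr\rfloor .
\]
Store $\{S\cap I:S\in F\}$ as a table of $2^r$ bits. The least significant address bits correspond to $B_1$, followed by $B_2$, the rest of $B$, and $I\setminus B$. The address of $S$ is obtained from two auxiliary tables indexed by the two halves of $e(S)$. Building the table therefore costs $O(2^r)+2^{n/2}\poly(n)$.

Cut the table into \emph{cells} of $2^{b_1}$ bits, and combine $2^{b_2}$ consecutive cells into a \emph{chunk}. Pack $2^{\lfloor b_2/2\rfloor}$ cells, that is, $n^{1/2+o(1)}$ bits, into each word.

A query $z$ orders the subsets $U\subseteq B_1$ by increasing $z(U)$, with ties broken by address. Call this order $\pi$. For each cell, record the first subset in $\pi$ whose bit is set, or record that there is none. The \emph{$\pi$-signature} of a chunk is the list of the records of its cells. It has $2^{b_2}(b_1+1)\le n/10$ bits.

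When an order $\pi$ occurs for the first time, we compute and store the $\pi$-signatures of all chunks. With a lookup table indexed by packed words, which has $2^{o(n)}$ entries, this takes constant time per word, and so $2^rn^{-1/2+o(1)}$ in total. The order is determined by the signs of at most $3^{b_1}$ linear forms on $\R^{B_1}$. Only $2^{O(b_1^2)}=n^{o(1)}$ orders can therefore occur, and all signatures together cost $o(2^r)$.

To answer a query, first rank the subsets of $B$ by their $z$-value. Next, for every possible signature, tabulate the subset of $B_1\cup B_2$ of least $z$-value among those it records. These two tasks cost $2^{n/10}\poly(n)$. The best member of each chunk and its rank are now available in constant time. Each group is a union of consecutive chunks, so one pass over the chunks finds all leaders. Over all calls these passes cost
\[
O\bigl(n\log^5n\cdot2^{r-b_1-b_2}\bigr)=O\bigl(2^r\,b_1\,2^{-b_1}\log^5n\bigr)=o(2^r).
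\]
This proves the bound. \qed
\end{proof}

\subsection{Bounding the total time to $O(2^n)$}
Algorithm~\ref{alg:verify} combines the two procedures.

\begin{algorithm}[ht]
\textbf{Input}: a game $(N,v)$ and an imputation $x$\;
\textbf{1}. Compute $T_0$, the excesses, and the collection $W$ of Lemma~\ref{lem:merge}\;
\textbf{2}. Find the values $\epsilon_1>\dots>\epsilon_k$ at which $\lin{W_t(x)}$ grows as $t$ decreases\;
\textbf{3}. Set $F_{k+1}=2^N$, and $F_j=\{S\in F_{j+1}:d(S,x)\ge\epsilon_j\}$ for $j=k,\dots,1$\;
\textbf{4}. Test each of $F_1,\dots,F_k$ by Theorem~\ref{thm:bal}, with $F'=W\cap F_j$\;
\textbf{5}. Accept if and only if all of them are $T_0$-balanced.
\caption{Verifying the nucleolus in linear time.}\label{alg:verify}
\end{algorithm}

\begin{theorem}\label{thm:verify}
Algorithm~\ref{alg:verify} is deterministic, accepts if and only if $x$ is the nucleolus, and runs in time $O(2^n)$.
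\end{theorem}
\begin{proof}
Let $F(t)=\{S:d(S,x)\ge t\}$. Since $W$ covers all coalitions, $\lin{F(t)}=\lin{W_t(x)}$ for every $t$. Thus Theorem~\ref{thm:bal} applies in step~4.

If $x=\nu$, the algorithm accepts by Theorem~\ref{thm:kohlberg}. The converse is the argument of~\cite{Ngu}. For $t>\epsilon_1$ we have $F(t)\subseteq\{\emptyset,N\}$, so $F(t)$ is $T_0$-balanced. For any other $t$, let $j$ be the last index with $\epsilon_j\ge t$. Then $F_j\subseteq F(t)\subseteq\lin{F_j}$, so $F(t)$ is $T_0$-balanced if $F_j$ is. An accepted $x$ therefore passes on $2^N$.

The dimensions $r_j=\dim\lin{F_j}$ are distinct and at most $n$, and $|F_j|\le2^{r_j}$. Hence the total time is $O(2^n+\sum_j2^{r_j})+2^{n/2}\poly(n)=O(2^n)$. \qed
\end{proof}

\section{Finding the nucleolus in linear time}\label{sec:find}
Without a candidate, we have to examine the game at many imputations, each depending on the previous ones, and we cannot afford to scan the table for each. The following theorem avoids the scans.

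\begin{theorem}\label{thm:ds}
Fix an integer $c\ge1$. A randomized preprocessing of the game in time $O(2^n)$ produces a collection $W^0$ of size $O(2^n/n^c)$ and a procedure with the following properties. Given an imputation $x$ and an integer vector $w$ of encoding length $\poly(n)$, the procedure lists in time $O(2^n)$ a collection $C(x,w)$ such that
\begin{equation}\label{eq:star}
\begin{gathered}
\text{if $w(S)\neq0$ and $S\notin C(x,w)$, then}\\
\text{some $S'\in W^0$ has $w(S')\ne0$ and $d(S',x)\ge d(S,x)$.}
\end{gathered}
\end{equation}
With probability $1-2^{-\Omega(n)}$ over the preprocessing, the procedure takes time $O(2^n/n^c)$ on all queries $(x,w)$.
\end{theorem}

The condition $w(S)\ne0$ stands for avoiding a subspace. This device comes from work on structured games~\cite{Pas,KT,EE}. To prove the theorem, we construct an easily described function $u$ with $v(S)\le u(S)$ for almost all $S$. A query then needs only the exceptions and the coalitions for which this bound is too weak. Larsen and Williams~\cite{LW} similarly list the entries not settled by stored information in online Boolean matrix-vector multiplication.

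\subsection{Reducing the number of coalitions to inspect}\label{sub:reduce}
From here on, let $b=\lceil2^{\sqrt{\log n}}\rceil$, $B=\{1,\dots,b\}$ and $M=2^b$. This choice gives
\[
\poly(b)=n^{o(1)}\qquad\text{and}\qquad 2^{\poly(\log n)}=M^{o(1)}.
\]
Write each coalition as $A\cup U$, with \emph{row} $A\subseteq N\setminus B$ and \emph{column} $U\subseteq B$. Let $h$ be the power of two in $[n^c,2n^c)$, and set
\[
\delta=\frac1{nh^2},\qquad s=\frac{2n}{\delta},\qquad \eta=\frac1{hs}.
\]
Let $R$ consist of $\emptyset$, the singletons of $B$, and $n/\eta$ independent uniformly random columns. Let $W^0$ be the set of coalitions whose column is in $R$. As $|R|=\poly(n)$, we have $|W^0|=2^n|R|/M=O(2^n/n^c)$.

A \emph{colouring} $\chi$ is a partition of the columns according to the cosets of a subspace spanned by vectors in $\{-1,0,1\}^B$. There are at most $3^{b^2}$ colourings. Each $w$ defines a colouring $\chi_w$ in which $U$ and $U'$ have the same colour exactly when $w(U)=w(U')$.

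A \emph{probe} is a pair $p=(z,\chi)$ with $z\in\R^B$. For a probe and a row $A$, the \emph{key} of a column $U$ is $v(A\cup U)-z(U)$. Order $R$ by decreasing key, breaking ties in a fixed way. Let $U_1$ be its first member, and let $U_2$ be its first member of a different colour. If there is no such member, then $\emptyset$ and the singletons share a colour, so $\chi$ has only one colour, and we put $U_2=U_1$. Let $a_1\ge a_2$ be the keys of $U_1$ and $U_2$. Define
\[
f_p(A\cup U)=\begin{cases}z(U)+a_1&\text{if }\chi(U)=\chi(U_1),\\ z(U)+a_2&\text{otherwise.}\end{cases}
\]
We say that $p$ \emph{exposes} $S$ if $v(S)>f_p(S)$.

\begin{lemma}\label{lem:expose}
\begin{itemize}
\item[(a)] If $w(S)\ne0$ and $(x_B,\chi_w)$ does not expose $S$, then some $S'\in W^0$ has $w(S')\neq0$ and $d(S',x)\ge d(S,x)$.
\item[(b)] With probability $1-2^{-\Omega(n)}$, every probe exposes at most $\eta2^n$ coalitions.
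\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $S=A\cup U$. Within this row, excesses and keys differ by the constant $x(A)$. If $w(U)=w(U_1)$, take $S'=A\cup U_1$. Otherwise both $A\cup U_1$ and $A\cup U_2$ have excess at least $d(S,x)$. Their $w$-values differ, so one of them is nonzero.

(b) This is the usual $\varepsilon$-net argument~\cite{HW}. Fix a row. No column of $R$ is exposed. The set of exposed columns is determined by $\chi$, $U_1$, $U_2$ and the weak order of all keys. That order depends only on the position of $z$ relative to fewer than $M^2$ hyperplanes. The exposed set thus belongs to a family of $2^{O(b^2)}$ sets that does not depend on $R$. A fixed set of more than $\eta M$ columns misses $R$ with probability at most $e^{-n}$. Summing over the family and the rows bounds the failure probability by $2^{n+O(b^2)}e^{-n}=2^{-\Omega(n)}$. \qed
\end{proof}

Next we pass to finitely many probes.

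\begin{lemma}\label{lem:finite}
In time $o(2^n)$ one can compute a set $\PP$ of $2^{o(n)}$ probes with the following property. For each imputation $x$ and colouring $\chi$, there are $p_0,\dots,p_b\in\PP$ such that $f_{(x_B,\chi)}(S)\ge\min_if_{p_i}(S)$ for all but $2^n/h^2$ coalitions $S$.
\end{lemma}
\begin{proof}
For each pair $U\ne U'$ in $R$, sort the $2^{n-b}$ numbers $v(A\cup U)-v(A\cup U')$ and mark every $\lceil2^{n-b}/(h|R|)^2\rceil$-th one. An interval without marked values contains at most $2^{n-b}/(h|R|)^2$ of these numbers. For each marked value $\mu$, take the hyperplane $z(U)-z(U')=\mu$. Add the bounding hyperplanes of the box
\[
v(\{i\})\le z_i\le v(N)-\sum_{j\in N\setminus\{i\}}v(\{j\})\qquad(i\in B),
\]
which contains $x_B$ for every imputation $x$. This arrangement has $\poly(n)$ hyperplanes and $n^{O(b)}$ vertices. Let $\PP$ consist of all pairs of a vertex and a colouring. Its construction takes time $2^{n-b}\poly(n)+2^{o(n)}$.

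Let $\varphi$ be the relatively open face that contains $x_B$. It lies in the box. For each pair in $R$, the function $z(U)-z(U')$ is either constant on $\varphi$ or stays in one interval without marked values. So in all but $2^{n-b}/h^2$ rows, the weak order of the keys of $R$ is constant on $\varphi$. For $S$ in such a row, $z\mapsto f_{(z,\chi)}(S)$ is affine on $\varphi$.

This function is also continuous. Indeed, give each colour the largest key of its members in $R$, or $-\infty$ if it has none. Then $f_{(z,\chi)}(A\cup U)-z(U)$ is the larger of the value of the colour of $U$ and the second largest value of a colour, the latter being $-\infty$ if there is only one colour. The function is therefore affine on the closure of $\varphi$. By Carath\'eodory's theorem, $x_B$ is a convex combination of vertices $z^0,\dots,z^b$ of this closure. Take $p_i=(z^i,\chi)$. \qed
\end{proof}

For a nonempty set $K$ of probes, put $u(S)=\min_{q\in K}f_q(S)$. We say that $p$ \emph{undercuts} $S$ if $f_p(S)<u(S)$. We want a small $K$ for which no probe undercuts many coalitions. With coalitions as voters and probes as candidates, this is an approximately stable committee in the sense of Jiang, Munagala and Wang~\cite{JMW}. The symmetry argument below is taken from their work and from Cheng et al.~\cite{CJMW}.

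\begin{lemma}\label{lem:committee}
In time $2^{o(n)}$ one can compute a nonempty $K\subseteq\PP$, $|K|\le s$, such that with probability $1-2^{-\Omega(n)}$ every $p\in\PP$ undercuts at most $2\delta2^n$ coalitions.
\end{lemma}
\begin{proof}
Start with $K=\emptyset$ and $\PP'=\PP$. Perform $n$ rounds, stopping early if $\PP'$ becomes empty. In a round, add to $K$ a sample of $2/\delta$ independent uniform members of $\PP'$. Then draw $n/\delta^2$ fresh uniform coalitions, and delete from $\PP'$ every probe that undercuts at most a fraction $\delta$ of them.

Fix a coalition $S$, and let $p$ be one more independent uniform member of $\PP'$. By symmetry, $f_p(S)$ is strictly smaller than the values of all $2/\delta$ sampled probes with probability at most $\delta/2$. By Markov's inequality, a round therefore leaves at most half of $\PP'$ in expectation. So $\PP'$ is nonempty at the end with probability at most $|\PP|2^{-n}$.

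By Hoeffding's inequality, a probe that undercuts more than $2\delta2^n$ coalitions is deleted in a given round with probability at most $e^{-2n}$. Later additions to $K$ can only shrink the set that a probe undercuts. The failure probability is thus at most $|\PP|(2^{-n}+ne^{-2n})$. \qed
\end{proof}

Fix this $K$ and its function $u$, and let $E=\{S:v(S)>u(S)\}$. Every coalition exposed by a probe $p$ is in $E$ or is undercut by $p$. Suppose that the events in Lemmas~\ref{lem:expose}(b) and~\ref{lem:committee} occur. Each member of $E$ is exposed by a probe in $K$, so
\begin{equation}\label{eq:E}
|E|\le s\eta2^n=2^n/h .
\end{equation}
By Lemma~\ref{lem:finite}, for every imputation $x$ and every $w$, the number of coalitions undercut by $(x_B,\chi_w)$ is at most
\begin{equation}\label{eq:under}
2^n/h^2+(b+1)\,2\delta\,2^n\le3\cdot2^n/h^2 .
\end{equation}

\subsection{Fast algorithm for listing the remaining coalitions}
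We still have to compute $u$ in constant time per coalition, and to list the undercut coalitions much faster than that. We follow the circuit evaluation method of Williams~\cite{Wil1,Wil2}, adding word packing to remove its logarithmic factors. It rests on two published results.
\begin{itemize}
\item[(C1)] (Beigel and Tarui~\cite{BT}, made constructive by Allender and Gore; see~\cite[Theorem 2.2]{Wil1}.) Consider a circuit of constant depth and size $\sigma$, with NOT gates and unbounded fan-in AND and OR gates. Its output is a function of the number of true members of a list of $2^{\poly(\log\sigma)}$ conjunctions of input literals. The list and the function can be computed in time $2^{\poly(\log\sigma)}$.
\item[(C2)] (Coppersmith~\cite{Cop}; see~\cite[Lemma 2.3]{Wil1}.) Over a field with $2^{\poly(\log m)}$ elements, an $m\times m^{0.1}$ matrix and an $m^{0.1}\times m$ matrix can be multiplied in $m^2\poly(\log m)$ operations. The algorithm is bilinear, so its sequence of operations does not depend on the entries.
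\end{itemize}

\begin{lemma}\label{lem:batch}
Let $\Gamma(\alpha,\beta)$ be a circuit as in (C1), of size $\poly(n)$ and with $O(\log n)$ outputs. Let $m$ be a power of two with $\sqrt M\le m\le M$. Given $2^{n-b}$ strings $\alpha$ and $m$ strings $\beta$, one can evaluate $\Gamma$ on all pairs in time $O(2^{n-b}m)$.
\end{lemma}
\begin{proof}
Apply (C1) to one output. There are $J=M^{o(1)}\le m^{0.1}$ conjunctions, and each is the product of a function of $\alpha$ and a function of $\beta$. The numbers of true conjunctions are therefore the entries of a product of zero-one matrices of sizes $2^{n-b}\times J$ and $J\times m$. Writing these matrices down costs $o(2^{n-b}m)$. We may multiply them modulo a prime between $M$ and $2M$, since the entries of the product are at most $J$. The product splits into $2^{n-b}/m$ instances of (C2), each needing $m^2\poly(b)$ operations.

Run $\lceil\sqrt n\rceil$ instances at a time, keeping corresponding field elements in slots of $b+2$ bits within one word. A field operation on all slots is one lookup in a precomputed table with $2^{O(b\sqrt n)}=2^{o(n)}$ entries. Another such table applies the function from (C1) to all slots. Do this for every output, and assemble the $O(\log n)\le b$ output bits within each slot by shifts and additions. The cost so far is $2^{n-b}m\poly(b)/\sqrt n=o(2^{n-b}m)$. Unpacking takes constant time per pair. \qed
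\end{proof}

\begin{proof}[of Theorem~\ref{thm:ds}]
Construct $R$, $W^0$ and $K$ as in Section~\ref{sub:reduce}. An \emph{option} is a pair $o=(q,i)$ with $q=(z,\chi)\in K$ and $i\in\{1,2\}$. Let $a_o(A)$ be the key $a_i$ of the probe $q$ in row $A$, and let $z_o=z$. The option is \emph{available} at $A\cup U$ if $i=1$ or $\chi(U)\ne\chi(U_1)$. Since $a_2\le a_1$, the value $u(A\cup U)$ is the least of the sums $a_o(A)+z_o(U)$ over the available options.

Following Fredman~\cite{Fre}, we compare two options by separating rows from columns:
\[
a_o(A)+z_o(U)<a_{o'}(A)+z_{o'}(U)\iff a_o(A)-a_{o'}(A)<z_{o'}(U)-z_o(U).
\]
For each ordered pair $(o,o')$, sort the $M$ values of the rightmost expression. Replace each side of the last inequality by the number of these values that do not exceed it. This preserves the strict comparison and gives integers of $b+1$ bits. Let $\alpha(A)$ list the integers of row $A$ and the colour of $U_1$ for each probe. Let $\beta(U)$ list the integers of column $U$ and its colour for each probe. A colour is named by its first column. Computing all these strings takes time $(2^{n-b}+M)\poly(n)=o(2^n/h)$.

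Order and equality of binary integers have constant-depth circuits of polynomial size, and there are at most $2s=\poly(n)$ options. Hence a constant-depth circuit of size $\poly(n)$ computes, from $\alpha(A)$ and $\beta(U)$, the index of the first available option of least value. Lemma~\ref{lem:batch} with $m=M$ gives this index for all coalitions in time $O(2^n)$. One addition and one comparison per coalition then yield $E$. This ends the preprocessing.

For a query $(x,w)$, add the two options of $p=(x_B,\chi_w)$ and recompute the strings. Divide the columns into $M/h$ batches of size $h$, and concatenate the strings $\beta(U)$ within each batch. Consider the circuit that tests whether, in some column of a batch, an available option of $p$ is strictly smaller than all available options of $K$. It has constant depth and size $\poly(n)$. Lemma~\ref{lem:batch} with $m=M/h$ thus finds, in time $O(2^n/h)$, every pair of a row and a batch that contains a coalition undercut by $p$.

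Let $C(x,w)$ consist of $E$ and the $h$ coalitions of every such pair. It contains all coalitions exposed by $p$, so~\eqref{eq:star} holds by Lemma~\ref{lem:expose}(a), whatever the random choices were. Listing it always takes time $O(2^n)$. With probability $1-2^{-\Omega(n)}$, the bounds~\eqref{eq:E} and~\eqref{eq:under} hold, and then every query lists at most $4\cdot2^n/h$ coalitions. \qed
\end{proof}

\subsection{Bounding the number of iterations to $2n-1$}
On small collections we can afford the classical method. We use the following result~\cite{Cla,MSW}: the lexicographically smallest nonnegative solution of $m$ linear inequalities in $k$ variables, together with a basis, can be found with an expected $O(k^2m+e^{O(\sqrt{k\log k})})$ arithmetic operations.

\begin{lemma}\label{lem:small}
If $W$ contains all singletons, then $\nu(W)$ can be computed without error in expected time $|W|\poly(n)+2^{o(n)}$.
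\end{lemma}
\begin{proof}
We use the sequential scheme of~\cite{MPS}. Maintain a collection $H$, initially $\{N\}$, on which the payoffs of $\nu(W)$ are known. While $\lin{H}\ne\R^n$, minimize $t$ over the imputations $x$ with these payoffs, subject to $d(S,x)\le t$ for all $S\in W$ outside $\lin{H}$. The members of $W$ inside $\lin{H}$ have constant excess on the feasible set, so $\nu(W)$ is optimal. The dual multipliers of the excess constraints sum to one. A constraint with a positive multiplier is tight at $\nu(W)$, so its coalition can be added to $H$. After $n-1$ programs, $\nu(W)$ is determined.

All variables are bounded below, so the quoted result applies after a translation, with $t$ as the first variable. The multipliers are obtained from the basis in polynomial time. The constraint matrix has entries $0,\pm1$. Hence the violation tests and basis computations only compare linear combinations of the right-hand sides with rational coefficients of length $\poly(n)$, and our model adds only a polynomial factor. \qed
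\end{proof}

Algorithm~\ref{alg:find} follows Clarkson's pattern~\cite{Cla} of solving a subproblem and adding everything that it fails to account for.

\begin{algorithm}[ht]
\textbf{Input}: a game $(N,v)$\;
\textbf{1}. Preprocess by Theorem~\ref{thm:ds}, and let $W$ consist of $W^0$ and the singletons\;
\textbf{2}. Compute $x=\nu(W)$ by Lemma~\ref{lem:small}\;
\textbf{3}. Find integer vectors $w^1,\dots,w^{n-1}$ such that every space $\lin{W_t(x)}^\perp$ is spanned by a subset of them\;
\textbf{4}. Let $V$ be the set of members of $\bigcup_iC(x,w^i)$ that $W$ does not cover at $x$\;
\textbf{5}. If $V=\emptyset$, return $x$. Otherwise add $V$ to $W$ and go to step 2.
\caption{Finding the nucleolus in expected linear time.}\label{alg:find}
\end{algorithm}

The spaces in step~3 form a chain inside $e(N)^\perp$. So the vectors $w^i$ exist, and Gaussian elimination finds them with length $\poly(n)$.

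\begin{theorem}\label{thm:find}
Algorithm~\ref{alg:find} always returns the nucleolus, after at most $2n-1$ iterations. For a sufficiently large constant $c$, its expected running time is $O(2^n)$ on every game.
\end{theorem}
\begin{proof}
We first show that $V$ contains every coalition $S$ not covered by $W$ at $x$. Put $t=d(S,x)$. Some $w^i$ is orthogonal to $\lin{W_t(x)}$ and has $w^i(S)\ne0$. If $S\notin C(x,w^i)$, then~\eqref{eq:star} gives $S'\in W_t(x)$ with $w^i(S')\ne0$, which is impossible. So $S\in V$. In particular, if $V=\emptyset$, then $x$ passes on $2^N$ by Lemma~\ref{lem:cover}(b), and $x=\nu$.

Next let $\D$ be as in Lemma~\ref{lem:det}, and suppose that $V\cap\D=\emptyset$. Then $W$ covers $\D$ at $x$, while $\D$ covers $W$ at $\nu$. By Lemma~\ref{lem:cover}(b), both $x$ and $\nu$ pass on $W\cup\D$, so $x=\nu$ by Theorem~\ref{thm:kohlberg}. By Lemma~\ref{lem:cover}(a), $W$ then covers every coalition, and $V=\emptyset$. Since $V$ is disjoint from $W$, each iteration but the last adds a new member of $\D$ to $W$. There are therefore at most $2n-1$ iterations.

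Apart from its queries, an iteration takes expected time
\[
O\Bigl(n^{c_0}\bigl(|W|+\textstyle\sum_i|C(x,w^i)|\bigr)\Bigr)+2^{o(n)},
\]
where the constant $c_0$ does not depend on $c$. Suppose that the preprocessing succeeds, so that all queries are fast. There are $O(n^2)$ queries, each with time and output size $O(2^n/n^c)$. Hence $|W|=O(n^{2-c}2^n)$ throughout, and for $c\ge c_0+3$ the expected total time is $O(2^n)$. The preprocessing fails with probability $2^{-\Omega(n)}$, and the expected time in that case is at most $2^n\poly(n)$. This contributes $o(2^n)$ to the expectation. \qed
\end{proof}

\noindent\textbf{Remark}: Both theorems extend to the prenucleolus, for which individual rationality is dropped. For verification, take $T_0=\emptyset$. For computation, let $t_0$ be the largest excess at any fixed vector with $x(N)=v(N)$. The prenucleolus satisfies $x_i\ge v(\{i\})-t_0$, and our proofs apply unchanged with these lower bounds in place of $v(\{i\})$. The core is nonempty exactly when no excess at the prenucleolus is positive. So one can also find a core point, or decide that there is none, in expected time $O(2^n)$.

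\section{Conclusion}
For a game given by its table of values, the nucleolus can be verified in deterministic time $\Theta(2^n)$ and found without error in expected time $\Theta(2^n)$. Thus the $n-1$ rounds of the simplified Kohlberg criterion, with all their linear programs, need cost only a constant factor more than reading the game. We leave open whether the nucleolus can be found deterministically in time $O(2^n)$, and whether the expected bound can be reached without fast matrix multiplication.

\section*{Appendix A: Proof of Theorem~\ref{thm:kohlberg}}
The set of imputations is compact and the sorted excesses are continuous, so a lexicographic minimizer $z$ exists. Suppose that some $W_t(z)$ is not $T_0(z)$-balanced, and let $y$ witness this. For small $\lambda>0$, the vector $z+\lambda y$ is an imputation at which the members of $W_t(z)$ still have larger excesses than the other members of $W$. None of their excesses has risen, and one has fallen. This contradicts the choice of $z$. Hence every minimizer passes on $W$.

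Now let $x$ pass on $W$, let $z$ be any minimizer, and put $y=z-x$. Then $y(N)=0$ and $y$ is nonnegative on $T_0(x)$. Go through the excess values $t$ of the members of $W$ at $x$ in decreasing order. Suppose that $y$ vanishes on the members whose excess at $x$ is greater than $t$. Since $z$ is lexicographically no worse than $x$, every other member has excess at most $t$ at $z$. So $y$ is nonnegative on $W_t(x)$, and by balancedness it vanishes there. By induction $y$ vanishes on all of $W$, including the singletons, and $x=z$. This proves both the uniqueness and the criterion. \qed

\end{document}
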